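\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exmp}{Example}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Post-selection Inference for Adaptively Chosen Conformal Scores:\\ The Price of Reusing an IID Calibration Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous PAC prediction sets let an analyst choose the miscoverage level after calibration, provided that the non-conformity score was fixed beforehand. We study the cost of revising the score as well. An analyst submits a known number $k$ of real-valued scores, each chosen after seeing the earlier answers. Each time she receives a threshold for every level $\alpha$. All thresholds come from the same $n$ IID observations, which she does not otherwise see. For every $\eta\in(0,1)$ we give a procedure under which, with probability $1-\delta$, every returned set has coverage at least $1-\alpha$. Apart from an atom at the threshold, the coverage exceeds $1-\alpha$ by at most $(1+\eta)k/n+H\sqrt{\alpha/n}$, where $H$ is polynomial in $\log(n/\delta)$ and $1/\eta$. Conversely, on an infinite sample space, any procedure that guarantees an excess of at most $R<\alpha$ for all real-valued scores, even at a single level, must satisfy $\PP(\Bin(n,R)\ge k)\ge1-\delta$. For $\delta<1/2$, the best coefficient of $k/n$ is therefore one, whether one level or all levels are reported. For scores with a fixed finite range, the term $k/n$ improves to $\sqrt k/n$, up to logarithmic factors.
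\end{abstract}

\section{Introduction}

\subsection{Conformal inference with a data-dependent level}
Split conformal prediction turns a score $s:\cZ\to\mathbb R$ into a prediction set $\{z:s(z)\le\wh Q\}$. The score is fitted on training data, and the threshold is computed from $n$ IID calibration observations with law $P$. A PAC guarantee \citep{vovk} says that, with probability $1-\delta$, this set has $P$-measure at least $1-\alpha$.

\citet{sk} pointed out that analysts often want to change $\alpha$ once they have seen the sets. They obtained a PAC guarantee for all $\alpha$ at once by inverting a confidence band for the distribution function of the score. With the band of \citet{dw}, coverage exceeds $1-\alpha$ by about $\sqrt{\alpha/n}$, up to logarithmic factors. Selecting the level is thus almost free. Related simultaneous guarantees cover batches of exchangeable test points \citep{gazin} and monotone losses \citep{nguyen}.

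\subsection{Limitations of a fixed score}
An analyst who finds her sets too large can also change the score. She may refit the model or rescale the residuals, calibrate again, and repeat. The new score then depends on the calibration data, and one revision can destroy the guarantee.

\begin{exmp}\textbf{Failure after one revision.}
Let $P$ be continuous on $\mathbb R$, and calibrate with the DKW band of half-width $\epsilon_n$. For $s_1(z)=z$, the thresholds over all $\alpha$ reveal every order statistic of rank above $n\epsilon_n$. Let $s_2$ be $0$ at the revealed points and $1$ elsewhere. For every $\alpha\ge2\epsilon_n$, the second calibration returns $\{s_2\le0\}$, which has coverage zero.
\end{exmp}

The usual remedy is fresh data for each score. With $k$ scores and $n$ observations in total, the excess coverage becomes about $\sqrt{k\alpha/n}$. We show that an excess of
\[
(1+\eta)\frac kn+H\sqrt{\frac\alpha n}
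\]
is attainable for IID data and arbitrary real-valued scores, simultaneously over all rounds and levels. Here $\eta\in(0,1)$ is arbitrary and $H$ is polynomial in $\log(n/\delta)$ and $1/\eta$. Up to $\sqrt{n\alpha}$ revisions therefore cost only logarithmic factors.

We also prove lower bounds for infinite sample spaces, $\alpha\le1/2$ and $\delta\le1/4$. Until the excess reaches the order of its trivial value $\alpha$, neither term can be dropped and the coefficient of $k/n$ cannot be less than one. These bounds need only one level per round. Hence, when the term $k/n$ dominates, the freedom to select $\alpha$ costs nothing to first order.

\paragraph{Organization.} Section~\ref{sec:form} defines the problem and states the two main theorems. Section~\ref{sec:methods} reviews related work and constructs the procedure, treating scores with a finite range along the way. Section~\ref{sec:conc} lists limitations. The proofs are in the appendices.

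\section{Problem Formulation}\label{sec:form}

\subsection{Adaptive simultaneous PAC guarantee}
Throughout, $\cZ$ is a standard Borel space, $n\ge2$, $k\ge1$ and $\delta\in(0,1/2)$. The letters $C,c$ denote positive absolute constants whose values may change. We write $Pf=\int f\,dP$.

A \emph{calibrator} is a possibly randomized procedure that holds IID observations $Z_1,\dots,Z_n$ from an unknown $P$ and knows $k$. In round $j=1,\dots,k$, an \emph{analyst} submits a measurable score $s_j:\cZ\to\mathbb R$. The calibrator returns thresholds $\wh Q_{j,\alpha}\in[-\infty,\infty]$, which define the sets $\{z:s_j(z)\le\wh Q_{j,\alpha}\}$.

The analyst may use the earlier answers, full knowledge of $P$, and any data or randomness independent of the calibration sample. She has no other access to that sample. Put $F_j(t)=P\{z:s_j(z)\le t\}$ and $F_j(t-)=P\{z:s_j(z)<t\}$.

\begin{definition}
A calibrator is \emph{$(k,\delta)$-valid on $\mathcal A\subseteq(0,1)$ with slack $R(\cdot)$} if, for every $P$ and every analyst, with probability at least $1-\delta$,
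\begin{equation}\label{eq:valid}
F_j(\wh Q_{j,\alpha})\ge1-\alpha\quad\text{and}\quad F_j(\wh Q_{j,\alpha}-)\le1-\alpha+R(\alpha)\qquad\text{for all }j\le k,\ \alpha\in\mathcal A.
\end{equation}
\end{definition}

For continuous $F_j$, this places the coverage in $[1-\alpha,1-\alpha+R(\alpha)]$. The case $k=1$ is the setting of \citet{sk}. Since \eqref{eq:valid} is simultaneous, the pair $(j,\alpha)$ that is finally used may be selected in any way. Slack $\alpha$ is trivial, because the threshold $+\infty$ attains it.

\subsection{The price of adaptivity}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eta\in(0,1)$ there is a calibrator that is $(k,\delta)$-valid on $(0,1)$ with slack
\[
R(\alpha)=(1+\eta)\frac kn+H\sqrt{\frac\alpha n},\qquad H=\left(\frac{C\log(n/\delta)}\eta\right)^{C}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cZ$ be infinite, and suppose that some calibrator is $(k,\delta)$-valid on $\{\alpha\}$ with slack $R\in[0,\alpha)$.
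\begin{enumerate}
\item[(a)] We have $\PP(\Bin(n,R)\ge k)\ge1-\delta$. In particular, $R>(k-1)/n$.
\item[(b)] If $\alpha\le1/2$ and $\delta\le1/4$, then also $R\ge\frac17\min\{\alpha,\sqrt{\alpha/n}\}$.
\end{enumerate}
\end{theorem}

Part (b) is the usual sampling error. For part (a), the analyst places a subpopulation of mass just above $R$ across the range of acceptable quantiles. She scores it so that any acceptable threshold exposes one calibration point from that subpopulation. The calibrator therefore needs $k$ such points to last $k$ rounds.

Against arbitrary calibrators, this attack uses a range of scores whose size comes from Ramsey's theorem. Against calibrators whose finite thresholds are observed scores, as in standard conformal methods, the proof needs only $O(k/\theta)$ score values to give the binomial inequality with $R+2\theta$ in place of $R$.

Taking $\eta=1/\log n$ in Theorem~\ref{thm:upper} and comparing with Theorem~\ref{thm:lower}(a) gives the exact first-order cost.

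\begin{corollary}
Let $\cZ$ be infinite, and fix $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $a>0$. Suppose $n\to\infty$ and $n^{1/2+a}\le k\le\alpha n$. Then the infimum of the slacks attainable on $\{\alpha\}$ is $(1+o(1))k/n$. So is the infimum of the constant slacks attainable on all of $(0,1)$.
\end{corollary}

\section{Methods}\label{sec:methods}
The calibrator has two parts, which use disjoint data. One part rounds each score to a grid whose gaps have small probability. The other builds a confidence band for the rounded score. Whenever we analyze one part, we regard the other as belonging to the analyst.

\subsection{Adaptive data analysis: literature review}
\citet{dwork15} and \citet{bassily} used differential privacy to estimate $k$ adaptively chosen bounded means with error about $k^{1/4}/\sqrt n$. This rate is optimal for procedures that must also stay close to the sample means \citep{nissim}; see also \citet{lyu}. Without that restriction, error of order $\sqrt k/n$ is unavoidable \citep{hu,su}. \citet{grib} answer adaptive queries by reweighted sample averages, learning the weights from failed predictions. Proposition~\ref{prop:add} below is a result of this kind. We claim no novelty for it, and prove it only to keep the paper self-contained.

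For quantiles, the closest work is that of \citet{fs}, whose adaptive approximate medians require a finite range. That restriction is inherent in the privacy approach, since no differentially private algorithm finds an interior point of arbitrary real data \citep{bun}. Our lower bound combines the interior point fingerprinting idea of \citet{bun}, a Ramsey argument in the spirit of \citet{almm}, and the masking of queries by one-time pads from \citet{hu}. It applies to all calibrators, private or not, and yields the exact coefficient.

Our upper bound uses the exponential mechanism \citep{mt} with the unknown $P$ as its base measure. We sample from this mechanism by the soft local time construction of \citet{pt}. Discretizing with a small public sample is familiar from private learning \citep{abm}.

In conformal prediction, \citet{hegazy} study selection among given sets, \citet{bal} study the reuse of a calibration set for many predictions, and \citet{yang} study calibration under recursive selection. We are not aware of an earlier minimax result for unrestricted revision of real-valued scores.

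\subsection{Confidence band method for scores with a finite range}
In this subsection all scores take values in $\{0,\dots,D\}$ with $D\ge1$. Set $\Lambda=C_0\log(nkD/\delta)$, where $C_0$ is a sufficiently large absolute constant.

\begin{proposition}\label{prop:add}
For $1\le m\le n$, there is a procedure that uses $m$ IID observations and returns an estimate $\wh F_j$ in round $j$, with the following property. For every $P$ and every analyst, with probability at least $1-\delta/n$,
\[
\max_{j\le k}\max_{t}|\wh F_j(t)-F_j(t)|\le C\Lambda^5\bigl(m^{-1/2}+\sqrt k/m\bigr).
\]
\end{proposition}

This band has constant width. To narrow it in the upper tail, we group the observations. For each power of two $g\le n$, reserve $\lfloor n/\Lambda\rfloor$ observations and form $\lfloor n/(\Lambda g)\rfloor$ groups of size $g$. Treat each group as one observation, scored by the maximum over its members. Proposition~\ref{prop:add} then gives estimates $\wh F_{j,g}$ of $F_j^{\,g}$ with error at most
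\[
e_g=H_0\bigl(\sqrt{g/n}+g\sqrt k/n\bigr),\qquad H_0=C\Lambda^6\ge1.
\]
If there are no groups, then $e_g\ge1$ and we take $\wh F_{j,g}=0$. Define $\ell_j(D)=1$ and
\begin{equation}\label{eq:band}
\ell_j(t)=\max_g\bigl(\wh F_{j,g}(t)-e_g\bigr)_+^{1/g}\quad(t<D),\qquad \wh Q_{j,\alpha}=\min\{t:\ell_j(t)\ge1-\alpha\}.
\end{equation}

\begin{theorem}[Finite range]\label{thm:finite}
Restrict the analyst to scores in $\{0,\dots,D\}$.
\begin{enumerate}
\item[(a)] The thresholds \eqref{eq:band} are $(k,\delta)$-valid on $(0,1)$ with slack $C\Lambda^{12}(\sqrt{\alpha/n}+\sqrt k/n)$.
\item[(b)] Let $\cZ$ be infinite, $D\ge3$, $\alpha\le1/2$ and $\delta\le1/4$. Every calibrator that is $(k,\delta)$-valid on $\{\alpha\}$ has slack at least $c\min\{\alpha,\sqrt{\alpha/n}+\sqrt k/n\}$.
\end{enumerate}
\end{theorem}

\subsection{Recycled grid method for real-valued scores}
A grid fixed in advance cannot handle real-valued scores, because a score may put all its mass in one gap. A grid of $n/k$ fresh observations per round has largest gap of order $(k/n)\log(n/k)$. To reach the coefficient one, we must make the grid points almost equally spaced in probability while wasting almost no observations.

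Attach an independent uniform tag to each observation, and from now on regard the tag as part of $z$ and of $P$. In round $j$, write $z\preceq z'$ for the lexicographic comparison of score and tag. Ties then have probability zero, and $V_j(z)=P\{z':z'\preceq z\}$ is uniform under $P$. A finite set of points cuts $\cZ$ into intervals for this order, each including its upper endpoint. We call them the \emph{gaps} of the set.

In Algorithm~\ref{alg}, a few fresh \emph{anchors} cut $\cZ$ into cells. A hidden \emph{ruler} sample measures positions within each cell. A \emph{pool}, which holds most of the data, supplies points close to equally spaced targets. A pool point that is not selected stays available for later rounds. The random shift $U_j$ spreads the demand evenly, so that the analyst cannot exhaust the pool in one small region.

\begin{algorithm}[h]
\caption{Recycled grid}\label{alg}
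\textbf{Input:} $n$ observations, $k$, $\delta$ and $\eta$. Set $\Lambda=C_0\log(n/\delta)$ and
\[
\Delta=\frac{(1+10\eta)k}n,\quad\sigma=\frac{\eta\Delta}\Lambda,\quad\mu=\frac{2\Lambda k}{\eta n},\quad T=\Bigl\lceil\frac\mu\Delta\Bigr\rceil+1,\quad h=(1-3\eta)n,\quad K(x)=\frac{e^{-|x|/\sigma}}{2\sigma}.
\]
\begin{enumerate}
\item Reserve $k$ batches of $r=\lfloor\eta n/k\rfloor$ anchors, and a ruler sample of size $N=\lfloor\eta n\rfloor$ with empirical measure $\wh P$. Form the pool from a Poisson$(h)$ number of the remaining observations, or all of them if too few remain. Give each pool point an independent uniform \emph{height} in $[0,h]$. Set $G\equiv0$.
\item In round $j$, let the \emph{cells} be the gaps of the $j$th batch of anchors. Draw $U_j$ uniformly from $[0,1]$. For $z$ in a cell $A$, put $\wh x(z)=\wh P\{z'\in A:z'\preceq z\}$.
\item For each cell $A$ and each target $y\in\{(U_j+i)\Delta:0\le i<T\}$, run the following race. Put
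\[
f(z)=K(\wh x(z)-y)\one\{z\in A\},\qquad f^\circ=\int_{-\infty}^0K(x-y)\,dx+\int_0^\infty K(\wh P(A)+x-y)\,dx.
\]
Give each unused pool point $z\in A$ of height $v$ the clock $(v-G(z))/f(z)$. Give a \emph{blank} an independent exponential clock of rate $f^\circ$. The smallest clock $\xi$ wins. Replace $G$ by $G+\xi f$, and mark a winning pool point as used.
\end{enumerate}
\textbf{Output in round $j$:} the grid formed by that round's anchors and winning pool points.
\end{algorithm}

\begin{theorem}[Grid]\label{thm:grid}
Let $\eta\in(0,1/20]$ and $C_1(\Lambda/\eta)^{11}\le k\le n$, where $C_0$ and $C_1$ are sufficiently large absolute constants. Consider any $P$ and any analyst who sees the output grids. With probability at least $1-\delta$, every gap of every grid of Algorithm~\ref{alg} has $P$-measure at most $(1+2\eta)(1+10\eta)k/n$.
\end{theorem}

The calibrator of Theorem~\ref{thm:upper} rounds each score to this grid and applies \eqref{eq:band} to the rounded score, using a small separate part of the data.

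\section{Conclusion}\label{sec:conc}
An IID calibration set can support repeated revision of the score together with free choice of the level. For real-valued scores on an infinite space, once $k/n$ dominates the sampling error, each revision costs $(1+o(1))/n$ in excess coverage until the trivial value $\alpha$ is reached.

The logarithmic factors in our bounds are large and have not been optimized. The results describe what is statistically possible, and we make no claim about performance at moderate $n$. We do not know the correct logarithmic factor in the term $\sqrt{\alpha/n}$. The lower bounds concern sublevel sets of the submitted score, and calibrators with no side information about $P$. Whether the upper bounds extend beyond IID data remains open.

\appendix

\section{A stability lemma}
Consider a random transcript $(o_1,o_2,\dots)$ of bounded length, generated from a sample $S$. Given the earlier outcomes, suppose that $o_t$ has density proportional to a weight $\omega_t(\,\cdot\,;S)>0$, relative to a measure that depends only on those outcomes. Call the transcript \emph{$\rho$-stable in $S$} if
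\[
\sum_t\left(\log\frac{\omega_t(o_t;S')}{\omega_t(o_t;S)}\right)^2\le\rho^2
\]
for every possible transcript and all $S,S'$ differing in one entry. In applications we first condition on the analyst's randomness and on other inputs independent of $S$.

The next lemma combines two known ideas: charging privacy loss only to the outcomes that occur \citep{cl}, and multiplicative generalization from privacy \citep{bassily,fs}.

\begin{lemma}\label{lem:stab}
Let $\Lambda\ge1$ and $0<\epsilon\le1/4$. Let $S$ consist of $N$ IID draws from $P$, with empirical measure $P_S$. Suppose that the transcript is $\epsilon/(8\Lambda)$-stable in $S$ and determines a function $\phi:\cZ\to[0,1]$. Then, with probability at least $1-4Ne^{-\Lambda}$,
\[
|P_S\phi-P\phi|\le3\epsilon\,P\phi+\frac{2\Lambda}{\epsilon N}.
\]
\end{lemma}

\begin{proof}
\emph{Privacy.} Fix $S,S'$ differing in one entry. Let $d_t=\log(\omega_t(o_t;S')/\omega_t(o_t;S))$, $\lambda=2\Lambda/\epsilon$ and $x_t=\lambda d_t$. Then $\sum_tx_t^2\le1/16$. Write $\EE_t$ for expectation under $S$ given the earlier outcomes. The log likelihood ratio of $S$ against $S'$ is $\mathcal L=\sum_t\mathcal L_t$, where $\mathcal L_t=-d_t+\log\EE_te^{d_t}$.

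Since $|x_t|\le1/4$ and $\lambda\ge1$, we have $\lambda(e^{d_t}-1)\le x_t+x_t^2$ and $e^{-x_t-3x_t^2}\le1-x_t-x_t^2$. Using $u\le e^{u-1}$ twice,
\[
\EE_te^{\lambda\mathcal L_t-3x_t^2}=(\EE_te^{d_t})^\lambda\,\EE_te^{-x_t-3x_t^2}\le1.
\]
Hence $\EE e^{\lambda\mathcal L}\le e^{3/16}$, and $\PP(\mathcal L>\epsilon)\le\beta:=e^{-\Lambda}$. For every $[0,1]$-valued function $\psi$ of the transcript, it follows that
\begin{equation}\label{eq:dp}
\EE_S\psi\le e^\epsilon\,\EE_{S'}\psi+\beta.
\end{equation}

\emph{Generalization.} Put $A=NP_S\phi$ and $B=NP\phi$. For integers $x\ge0$, let $\mathcal E_x=\{A>e^{2\epsilon}B+x\}$ and $\mathcal E'_x=\{A<e^{-2\epsilon}B-x\}$. Replacing $Z_i$ by an independent copy $Z_i'$ changes $A$ by at most one when $\phi$ is held fixed. Apply \eqref{eq:dp} to this replacement, first with $\psi=\phi(Z_i)\one_{\mathcal E_x}$ and then with $\psi=\phi(Z'_i)\one_{\mathcal E'_x}$. Summing over $i$ gives, for $x\ge1$,
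\[
\EE[A;\mathcal E_x]\le e^\epsilon\EE[B;\mathcal E_{x-1}]+N\beta,\qquad \EE[B;\mathcal E'_x]\le e^\epsilon\EE[A;\mathcal E'_{x-1}]+N\beta.
\]
By the definition of the events, both $\Phi(x)=\EE[B;\mathcal E_x]$ and $\Phi'(x)=\EE[B;\mathcal E'_x]$ obey the recursion $\Phi(x)\le e^{-\epsilon}\Phi(x-1)+N\beta$. Both are therefore at most $Ne^{-\epsilon x}+xN\beta$. Moreover,
\[
x\PP(\mathcal E_x)\le e^\epsilon\Phi(x-1)+N\beta,\qquad x\PP(\mathcal E'_x)\le\Phi'(x).
\]
At $x=\lceil\Lambda/\epsilon\rceil\ge4$, each of the two probabilities is at most $2N\beta$. The lemma follows from $x\le2\Lambda/\epsilon$ and $|e^{\pm2\epsilon}-1|\le3\epsilon$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:grid}}
Call an event \emph{negligible} if its probability is at most $n^Ce^{-\Lambda}$, with $C$ not depending on $C_0$. For large $C_0$, such an event has probability at most $\delta$. Since $T\le3\Lambda/\eta\le n$, there are at most $2n^2$ races.

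We first study an \emph{ideal} run, in which the pool is a Poisson process on $\cZ\times(0,\infty)$ with intensity $P\otimes\mathrm{Leb}$. The second coordinate is the height. Step 4 returns to the actual pool.

\emph{Step 1: the law of a race.} Index the races by $t$, let $G_t$ be the function $G$ after race $t$, and put $W_t=Pf_t+f_t^\circ$. Suppose that, given the past, the unused points lowered by $G_{t-1}$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. This holds for $t=1$.

The clocks, marked by their owners, then form a Poisson process of intensity $d\xi\,f_t(z)P(dz)$, competing with a blank of rate $f_t^\circ$. Thus $E_t=W_t\xi_t$ is standard exponential given the past. Independently of $E_t$, the winner has law
\begin{equation}\label{eq:race}
\bigl(f_t(z)P(dz)+f_t^\circ\,\delta_{\rm blank}\bigr)/W_t.
\end{equation}
By the strong Markov property at $\xi_t$, the unused points lowered by $G_t$ again form a Poisson process of intensity $P\otimes\mathrm{Leb}$, independent of the past. By induction, these statements hold for every race. This is the argument of \citet{pt}.

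\emph{Step 2: the ruler stays accurate.} The anchors of round $j$ are independent of $s_j$, so the cell probabilities are uniform spacings. If $r\ge1$, the largest exceeds $\Lambda/r$ with probability at most $(r+1)e^{-\Lambda}$, and $\Lambda/r\le\mu$. If $r=0$, then $\mu\ge1$. Outside a negligible event, every cell therefore has probability at most $\mu$.

Condition on all anchors and shifts, and let the transcript be the sequence of winners. By \eqref{eq:race}, its weights are $f_t$ and $f_t^\circ$, relative to $P$ on the cell plus a unit mass at the blank. Changing one ruler point affects at most two cells in each round. In those cells it changes $\wh x$ and $\wh P(A)$ by at most $1/N$, and hence each log weight by at most $1/(N\sigma)$. Since $N\sigma\ge\eta^2k/(2\Lambda)$, the sum of squared changes is at most
\[
\frac{2kT}{(N\sigma)^2}\le\frac{24\Lambda^3}{\eta^5k}.
\]
Lemma~\ref{lem:stab} therefore applies to the ruler with $\epsilon=40(\Lambda/\eta)^{5/2}/\sqrt k\le1/4$.

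Apply it to the indicators of $\{V_j\in J\}$, for all $j$ and all open or closed intervals $J\subseteq[0,1]$ with endpoints in $n^{-1}\mathbb Z$. Every order interval $I$ of round $j$ lies between two such sets whose probabilities are within $2/n$ of $P(I)$. Outside a negligible event, all such $I$ with $P(I)\le\mu$ satisfy
\[
|\wh P(I)-P(I)|\le3\epsilon\Bigl(\mu+\frac2n\Bigr)+\frac{2\Lambda}{\epsilon N}+\frac2n\le C\Bigl(\frac\Lambda\eta\Bigr)^{7/2}\frac{\sqrt k}n\le\eta\sigma.
\]
The last inequality uses $\eta\sigma\ge(\eta/\Lambda)^2k/n$ and the lower bound on $k$.

For $z$ in a cell $A$, put $x(z)=P\{z'\in A:z'\preceq z\}$. Call a round \emph{regular} if every cell has $P(A)\le\mu$, $|\wh P(A)-P(A)|\le\eta\sigma$ and $\sup_A|\wh x-x|\le\eta\sigma$. We have shown that all rounds are regular outside a negligible event. Given the ruler, regularity is determined before the round's races begin.

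\emph{Step 3: the gaps are small.} The map $x$ sends $P$ restricted to $A$ to Lebesgue measure on $[0,P(A)]$. Replacing $\wh x$ and $\wh P(A)$ by $x$ and $P(A)$ would therefore make the total weight of a race equal to $\int K=1$. In a regular round, this replacement changes each weight by a factor between $e^{-\eta}$ and $e^\eta$. In particular,
\begin{equation}\label{eq:W}
W_t\ge e^{-\eta}\ge1-\eta.
\end{equation}
Also, for a target $y\in[\eta\Delta,P(A)-\eta\Delta]$, the probability that the winner is blank or has $|x(z)-y|>\eta\Delta$ is at most
\[
e^{2\eta}\int_{|u|>\eta\Delta}K(u)\,du=e^{2\eta-\Lambda}.
\]
Outside a negligible event, every such target thus has a grid point within $\eta\Delta$ of it.

A gap of the output grid lies in one cell. It corresponds to an interval $(a,b)\subseteq[0,P(A)]$ that contains the $x$-value of no grid point of that cell, and its probability is $b-a$. If $b-a>(1+2\eta)\Delta$, then $(a+\eta\Delta,b-\eta\Delta)$ contains a target, which is a contradiction. This proves the theorem for the ideal run.

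\emph{Step 4: the pool is not exhausted.} We show that, outside a negligible event, all winning points have height at most $h$. Stop the ideal run just before the first race that violates \eqref{eq:W}, if there is one. Let $G_*$ be the final value of $G$.

A winner $z$ of race $t$ has height $G_t(z)=G_{t-1}(z)+E_tf_t(z)/W_t$. For a standard exponential $E$ and $a,u\ge0$,
\[
a\,\PP(u+aE>h)=\EE(u+aE-h)_+-(u-h)_+.
\]
Use this with $a=f_t(z)/W_t$ and $u=G_{t-1}(z)$, integrate over $z$, and sum over the races. By \eqref{eq:race}, the expected number of winners above height $h$ in the stopped run equals
\begin{equation}\label{eq:over}
\int\EE\bigl(G_*(z)-h\bigr)_+\,P(dz).
\end{equation}

Fix $z$. By \eqref{eq:W}, $G_*(z)\le X/(1-\eta)$, where $X=\sum_tE_tf_t(z)$ is summed over the whole ideal run. Let $Y_j$ be the sum of $f_t(z)$ over the races of round $j$. Only the cell containing $z$ contributes, so
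\[
Y_j=\sum_{i<T}K\bigl(\wh x(z)-(U_j+i)\Delta\bigr)\le K(0)+1/\Delta\le1/\sigma.
\]
Given everything that precedes the draw of $U_j$, the mean of $Y_j$ is at most $1/\Delta$.

Put $\lambda=\eta\sigma$, so that $\lambda Y_j\le\eta$. Given also $U_j$, the contribution of round $j$ to $X$ has exponential moment at $\lambda$ equal to
\[
\prod_{t\text{ in round }j}\frac1{1-\lambda f_t(z)}\le\frac1{1-\lambda Y_j}\le1+\frac{\lambda Y_j}{1-\eta}.
\]
Averaging over $U_j$ and iterating over the rounds gives
\[
\EE e^{\lambda X}\le\exp\Bigl(\frac{\lambda k}{(1-\eta)\Delta}\Bigr)\le e^{\lambda(1-5\eta)n},
\]
where the last step uses $\eta\le1/20$. We have $(1-\eta)h\ge(1-4\eta)n$ and $\lambda\eta n\ge\eta^3k/\Lambda\ge\Lambda$. Since $u_+\le e^{\lambda u}/\lambda$, the quantity \eqref{eq:over} is at most $2\lambda^{-1}e^{-\lambda\eta n}\le2ne^{-\Lambda}$.

The ideal points of height at most $h$ are a Poisson$(h)$ number of IID draws from $P$ with uniform heights. At least $(1-2\eta)n$ observations are available for the pool, and the Poisson count exceeds this with probability at most $e^{-\eta^2n/2}\le e^{-\Lambda}$. Outside that event, we may couple the actual pool to equal these ideal points. The two runs then coincide as long as no ideal winner has height above $h$. Hence they coincide outside a negligible event. \qed

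\subsection{Proof of Proposition~\ref{prop:add}}
The proof uses the reweighting approach described in Section~3.1, in the form of an online dense model argument \citep{rttv}. Here \emph{negligible} means probability at most $(nkD)^Ce^{-\Lambda}$, which is at most $\delta/n$ for large $C_0$.

Let $N=\lfloor m/\Lambda\rfloor$ and $\tau=30\Lambda/\sqrt N$. If $N=0$ or $\tau>1/4$, the claimed bound exceeds one and we return zero. Otherwise put $\gamma_l=2^{-l}/4$, and let $L$ be the largest integer with $\gamma_L\ge\tau$. Since $L+1\le\Lambda$, we can form disjoint blocks $S_0,\dots,S_L$ of size $N$, with empirical measures $P_0,\dots,P_L$.

\emph{The procedure.} For $l<L$, maintain a function $u_l:\cZ\to[1-\gamma_l,1+\gamma_l]$, initially equal to one. Put $w_l=u_l\cdots u_{L-1}$ and $w_L=1$. Then $0\le w_l\le2$.

In round $j$, process the levels $l=L-1,\dots,0$ in that order. For each of the functions $f=\pm\frac12w_{l+1}\one\{s_j\le t\}$, $0\le t\le D$, define
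\[
\operatorname{disc}_l(f)=P_l(u_lf)-P_{l+1}f.
\]
An \emph{audit} draws one of these functions, with weight $\exp(\Lambda\operatorname{disc}_l(f)/\tau)$, or the symbol ``pass'', with weight $e^{2\Lambda}$. After a pass, move to the next level. If $f$ is drawn, make a \emph{correction}: replace $u_l$ by $u_l-\tau f/2$, clipped to $[1-\gamma_l,1+\gamma_l]$, and audit again. If level $l$ ever reaches $M_l=\lceil4\gamma_l^2/\tau^2\rceil$ corrections in total, halt and return zero from then on.

When all levels have passed, release $P_0(w_0\one\{s_j\in J\})$ for every dyadic interval $J$ of the range \citep{dwork10}. Add independent Laplace noise of scale $\varsigma=1024\Lambda^{3/2}\sqrt k/N$ to each value. Obtain $\wh F_j(t)$ by summing over a dyadic partition of $\{0,\dots,t\}$ with at most $\Lambda$ parts.

\emph{Stability.} The transcript consists of all audit outcomes and noisy values. It determines all the functions $u_l$. Fix every block except $S_l$, and change one point of $S_l$.

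Only audits at levels $l$ and $l-1$ are affected. The weight of a pass does not change, and the log weight of a correction changes by at most $\Lambda/(\tau N)$. These two levels make at most $25\gamma_l^2/\tau^2$ corrections. Their squared changes therefore sum to at most
\[
\frac{25\gamma_l^2\Lambda^2}{\tau^4N^2}\le\frac12\Bigl(\frac{\gamma_l}{64\Lambda}\Bigr)^2.
\]
For $l=0$, at most $2\Lambda$ released means per round also change, each by at most $2/N$. They contribute at most $8k\Lambda/(N\varsigma)^2=\frac12(\gamma_0/(64\Lambda))^2$.

Lemma~\ref{lem:stab} thus applies to $S_l$ with $\epsilon=\gamma_l/8$. For any one $\phi:\cZ\to[0,1]$ determined by the transcript, outside a negligible event,
\begin{equation}\label{eq:mult}
|P_l\phi-P\phi|\le\tfrac38\gamma_lP\phi+\zeta,\qquad\zeta:=\frac{16\Lambda}{\tau N}\le\frac\tau{50}.
\end{equation}

\emph{The procedure does not halt.} There are at most $kL+\sum_lM_l$ audits. Compare each weight with that of a pass. Outside a negligible event, every correction has discrepancy at least $\tau$, and a pass occurs only when all discrepancies at that level are at most $3\tau$.

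Suppose level $l$ makes $M=M_l$ corrections $f_1,\dots,f_M$. Let $u^{(i)}$ be the value of $u_l$ before the $i$th, and let $\bar f=M^{-1}\sum_if_i$. Projected gradient descent \citep{zink} satisfies, at every $z$ and for every $u\in[1-\gamma_l,1+\gamma_l]$,
\[
(u^{(i+1)}-u)^2\le(u^{(i)}-u)^2-\tau f_i(u^{(i)}-u)+\tau^2/4.
\]
Sum over $i$ and take $u=1-\gamma_l\operatorname{sign}\bar f$. This gives
\[
\frac1M\sum_iu^{(i)}f_i\le\bar f-\gamma_l|\bar f|+\frac{\gamma_l^2}{\tau M}+\frac\tau4\le\bar f-\gamma_l|\bar f|+\frac\tau2.
\]
Since each correction has discrepancy at least $\tau$,
\[
\tau/2\le\bigl[(1-\gamma_l)P_l\bar f_+-P_{l+1}\bar f_+\bigr]+\bigl[P_{l+1}\bar f_--(1+\gamma_l)P_l\bar f_-\bigr].
\]
The functions $\bar f_\pm$, taken to be zero if level $l$ makes fewer than $M_l$ corrections, are determined by the transcript. Apply \eqref{eq:mult} to them for blocks $l$ and $l+1$. The resulting coefficients of $P\bar f_+$ and $P\bar f_-$ are nonpositive, so the right side is at most $5\zeta<\tau/2$. Halting is therefore negligible.

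\emph{Accuracy.} Let $q=\one\{s_j\le t\}$. At the time of release, $|P_l(w_lq)-P_{l+1}(w_{l+1}q)|\le6\tau$ for every $l<L$. By \eqref{eq:mult} and $\gamma_L<2\tau$, we also have $|P_Lq-Pq|\le\tau$. Outside a negligible event, these bounds hold for all $j$ and $t$, and every noise variable is at most $\Lambda\varsigma$ in absolute value. The total error is then at most $(6L+1)\tau+\Lambda^2\varsigma\le C\Lambda^5(m^{-1/2}+\sqrt k/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}(a)}
The procedures for different $g$ use disjoint data, so each may regard the others as part of its analyst. With probability at least $1-\delta$, all the error bounds $e_g$ hold. Then $\ell_j\le F_j$, which gives the first inequality in \eqref{eq:valid}.

Fix $j$ and $t<D$. Put $p=1-F_j(t)$ and $p_0=256H_0^2\sqrt k/n$. If $p+p_0>1/2$, take $g=1$, for which $F_j(t)-\ell_j(t)\le2e_1$. Otherwise choose a power of two $g$ with $1/4<g(p+p_0)\le1/2$. Then $g\le n$, $e_g\le1/8$ and $F_j(t)^g\ge1/2$. The derivative of $u^{1/g}$ on $[1/4,1]$ is at most $4/g$.

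In both cases $1/g\le4(p+p_0)$, and
\[
F_j(t)-\ell_j(t)\le\frac{8e_g}g\le8H_0\Bigl(2\sqrt{\frac{p+p_0}n}+\frac{\sqrt k}n\Bigr)\le CH_0^2\Bigl(\sqrt{\frac pn}+\frac{\sqrt k}n\Bigr).
\]
If $\wh Q_{j,\alpha}=0$, the second inequality in \eqref{eq:valid} is trivial. Otherwise take $t=\wh Q_{j,\alpha}-1$, so that $\ell_j(t)<1-\alpha$. Either $F_j(t)\le1-\alpha$, or $p<\alpha$ and the display gives the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
After rescaling $\eta$, it suffices to take $\eta\le1/20$ and obtain the coefficient $1+16\eta$. If $k>n$ or $\eta n<2$, the claimed slack is at least $\alpha$ and we return $+\infty$.

Otherwise reserve $n_2=\lfloor\eta n\rfloor$ observations. Run Algorithm~\ref{alg} on the other $n_1\ge(1-\eta)n$, with failure probability $\delta/2$ and with $k'=\max\{k,k_0\}$ in place of $k$, where $k_0=\lceil C_1(\Lambda/\eta)^{11}\rceil$. If $k'>n_1$, use the empty grid instead. By Theorem~\ref{thm:grid}, with probability at least $1-\delta/2$ all gaps have probability at most
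\[
\Gamma=(1+2\eta)(1+10\eta)k'/n_1\le(1+15\eta)(k+k_0)/n.
\]

Let $z_1\prec\dots\prec z_q$ be the grid of round $j$, and put $\tilde s_j(z)=\#\{i:z_i\prec z\}\in\{0,\dots,n\}$. The level sets of $\tilde s_j$ are the gaps. Submit $\tilde s_j$ to the calibrator of Theorem~\ref{thm:finite}(a), run on the reserved observations with failure probability $\delta/2$. If it returns $\tilde Q$ at level $\alpha$, set $\wh Q_{j,\alpha}=s_j(z_{\tilde Q+1})$ when $\tilde Q<q$, and $\wh Q_{j,\alpha}=+\infty$ otherwise. Then
\[
\{s_j<\wh Q_{j,\alpha}\}\subseteq\{\tilde s_j\le\tilde Q\}\subseteq\{s_j\le\wh Q_{j,\alpha}\},\qquad P\{\tilde s_j\le\tilde Q\}\le P\{\tilde s_j<\tilde Q\}+\Gamma.
\]
With probability at least $1-\delta$, both parts succeed. Then \eqref{eq:valid} holds with slack
\[
(1+15\eta)\frac kn+H_1\Bigl(\sqrt{\frac\alpha n}+\frac{\sqrt k}n\Bigr),\qquad H_1=\Bigl(\frac{C\log(n/\delta)}\eta\Bigr)^C.
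\]
Now $H_1\sqrt k\le\eta k+H_1^2/\eta$. Any slack may be replaced by its minimum with $\alpha$, and $\min\{\alpha,H_1^2/(\eta n)\}\le H_1\eta^{-1/2}\sqrt{\alpha/n}$. This gives slack $(1+16\eta)k/n+2H_1\eta^{-1/2}\sqrt{\alpha/n}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Hiding the scores of unobserved points.} Fix integers $M,B\ge1$ and masses $\pi_{\rm lo},\pi,\pi_{\rm hi}$ that sum to one. Identify a finite subset of $\cZ$ with $\{\mathrm{lo},\mathrm{hi}\}\cup([M]\times\{0,\dots,B\}^k)$. Draw independent uniform keys $\kappa_1,\dots,\kappa_M\in\{0,\dots,B\}^k$. Let $P_\kappa$ put masses $\pi_{\rm lo}$ and $\pi_{\rm hi}$ on lo and hi, and mass $\pi/M$ on each \emph{item} $(i,\kappa_i)$.

In round $j$, the analyst chooses values $v_{j,1},\dots,v_{j,M}\in\{0,\dots,B\}$, using only the earlier thresholds and her own randomness. She submits
\[
s_j(\mathrm{lo})=0,\qquad s_j(\mathrm{hi})=B+1,\qquad s_j(i,u)=(u_j+v_{j,i}-\kappa_{i,j})\bmod(B+1),
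\]
with $s_j=0$ elsewhere. Item $i$ receives the score $v_{j,i}$, so $F_j$ depends only on $v_j$.

Let $I$ be the set of items in the calibration sample. Its size is stochastically at most $\Bin(n,\pi)$. For $i\notin I$, the residues of $v_{j,i}-\kappa_{i,j}$ are independent and uniform given the past. Averaged over $\kappa$, the calibrator can therefore be simulated by a \emph{responder} who is shown only $(v_{j,i})_{i\in I}$ in round $j$. The guarantee holds for each $\kappa$, so the responder's thresholds $\wh Q_j$ satisfy \eqref{eq:valid} with probability at least $1-\delta$.

\begin{lemma}\label{lem:ramsey}
For every $M$ and $\xi>0$ there is $B$ with the following property. Let $2\le q\le M$. Suppose that for every $J\subseteq[q]$ and every increasing tuple $x_J$ in $[B]$ we are given a measure $\nu_J(x_J;\cdot)$ on $\mathbb R$ of mass at most one. Then there are $x_1<\dots<x_q$ in $[B]$ such that
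\[
\nu_J(x_J;[x_a,x_{a+1}])\le\xi\qquad\text{whenever }a<q\text{ and }a,a+1\notin J.
\]
\end{lemma}

\begin{proof}
Suppose not, and color each increasing $q$-tuple by a pair $(J,a)$ that violates the inequality. For $B$ large enough, Ramsey's theorem gives a set of $q+2\lceil1/\xi\rceil$ values all of whose $q$-tuples have the same color $(J,a)$. Use its smallest $a-1$ and largest $q-a-1$ values for the coordinates other than $a$ and $a+1$. This fixes $x_J$. The remaining values are the endpoints of $\lceil1/\xi\rceil+1$ disjoint closed intervals. Each has $\nu_J(x_J;\cdot)$-measure above $\xi$, which is impossible.
\end{proof}

\emph{Part (a).} Fix $0<\theta<\min\{\alpha-R,1-\alpha\}$ and $M>2k/\theta$. Set
\[
\pi_{\rm lo}=1-\alpha-\theta,\qquad\pi=R+2\theta,\qquad\pi_{\rm hi}=\alpha-R-\theta.
\]
Fix $\xi>0$ and take $B$ from Lemma~\ref{lem:ramsey}. The analyst retires at most two items per round, and gives retired items the value zero.

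In round $j$, number the active items $1,\dots,q$. Suppose that they receive values $x_1<\dots<x_q$ in $[B]$. Let $\nu_J(\cdot)$ be the conditional probability, given the earlier thresholds, that the active members of $I$ are exactly $J$ and that $\wh Q_j\in\cdot\,$. The responder sees only the items in $I$, so $\nu_J$ depends on $x$ only through $x_J$. The analyst uses the first tuple $x$ that satisfies the conclusion of Lemma~\ref{lem:ramsey}.

If $\wh Q_j<x_1$, then $F_j(\wh Q_j)\le\pi_{\rm lo}+2k/M<1-\alpha$. If $\wh Q_j>x_q$, then $F_j(\wh Q_j-)\ge\pi_{\rm lo}+\pi>1-\alpha+R$. So \eqref{eq:valid} forces $\wh Q_j\in[x_a,x_{a+1}]$ for some $a$. The analyst retires the first such pair of items.

By the lemma, the probability that a pair is retired in round $j$ and neither member belongs to $I$ is at most $M2^M\xi$. If this never happens and \eqref{eq:valid} holds, each of the $k$ rounds retires a new member of $I$. Hence
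\[
1-\delta\le\PP(\Bin(n,R+2\theta)\ge k)+kM2^M\xi.
\]
Let $\xi\to0$ and then $\theta\to0$ to obtain the binomial inequality.

When the mean of a binomial law is an integer, it is also a median \citep{js}. By monotonicity in the success probability, $nR\le k-1$ would give $\PP(\Bin(n,R)\ge k)\le1/2$. This contradicts $\delta<1/2$.

If every finite threshold is an observed score, then $\wh Q_j\in[x_a,x_{a+1}]$ already implies that one of the two items belongs to $I$. In that case $B=M$ suffices, as claimed after the theorem.

\emph{Part (b).} We may assume $0<R<\alpha/4$. Use one score with values in $\{0,1\}$, and let $p=P\{s=1\}$. If $p=\alpha+R$, then \eqref{eq:valid} requires $\wh Q\ge1$. If $p=\alpha-2R$, it requires $\wh Q\le0$. The two laws of the sample must therefore be at total variation distance at least $1/2$. The Kullback--Leibler divergence per observation is at most
\[
\frac{9R^2}{(\alpha+R)(1-\alpha-R)}\le\frac{24R^2}\alpha.
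\]
Pinsker's inequality gives $R\ge\sqrt{\alpha/(48n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}(b)}
We use Theorem 2.2 of \citet{su}, with no tolerated errors and a small constant rate of false accusation. It concerns the following game among $M$ users, of whom a responder holds a hidden set of $m$. In each round a tracer chooses a column in $\{1,2\}^M$. The responder sees the entries of his users who have not yet been accused, and answers $1$ or $2$. The tracer may then accuse some users.

The theorem provides an absolute constant $C_2$ and, for every $m\ge1$ and all large $M$, a tracer that plays at most $C_2m^2$ rounds. Against any responder, with probability at least $9/10$, at most $M/4$ users are accused and some constant column is answered by the other symbol.

The proof of Theorem~\ref{thm:lower}(b) used only binary scores, so the slack $R$ is at least $\frac17\min\{\alpha,\sqrt{\alpha/n}\}$. This settles the case $k<C_2$, because $\min\{\alpha,1/n\}\le\sqrt{\alpha/n}$. Now let $m=\lfloor\sqrt{k/C_2}\rfloor\ge1$ and assume $R\le\alpha/2$.

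Use the hiding construction with $B=2$, $\pi=3R$, $\pi_{\rm lo}=1-\alpha-\pi/2$ and $\pi_{\rm hi}=\alpha-\pi/2$. Accused items receive the value zero, and the others receive their entries in the tracer's column. All scores lie in $\{0,1,2,3\}$. When $|I|\le m$, the responder enlarges $I$ to $m$ users and simulates the calibrator. He answers $1$ if $\wh Q_j\le1$ and $2$ otherwise. When $|I|>m$, he plays arbitrarily.

Suppose that $|I|\le m$, that \eqref{eq:valid} holds, and that at most $M/4$ items are accused. A column of ones gives $F_j(1)=1-\alpha+\pi/2>1-\alpha+R$, so $\wh Q_j\le1$. A column of twos gives $F_j(t)\le\pi_{\rm lo}+\pi/4<1-\alpha$ for $t<2$, so $\wh Q_j\ge2$. Every constant column is then answered correctly. It follows that
\[
\frac34\le\frac1{10}+\PP(|I|>m)\le\frac1{10}+\frac{3nR}m.
\]
Thus $R\ge m/(5n)\ge c\sqrt k/n$. Together with the first bound, this proves the claim. \qed

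\end{document}
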